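# Smooth and Exact Robust DAC of Any Order on Strongly Connected Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives two dynamic average consensus (DAC) algorithms for fixed, strongly connected directed graphs, balanced or not, in which each agent knows its out-degree. Both are smooth and time-invariant, and neither needs a special initialization or derivatives of the reference signals. The first has no design parameter. Given exact data, it uses unboundedly growing gains to reach zero steady-state error for all signals with bounded first derivatives. The second, our main result, assumes known bounds $\bar N$ on the number of agents and $\psi$ on the $m$-th derivatives of the signals, for any $m\ge1$. Each agent broadcasts three scalars and adapts the width of a tanh boundary layer. With exact data, the widths vanish exponentially, and so do the errors in the average and its first $m-1$ derivatives. If measurements and messages carry noise of size at most $\nu$, and the agents use time-stamped data of age at most $\tau$, the ultimate error in the average is $O(\nu+\psi\tau^m)$. The tuning does not involve $\nu$ or $\tau$, and this error is optimal among deterministic algorithms up to a factor depending only on $\bar N$ and $m$.

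## I. Introduction

Formation control, sensor fusion and distributed optimization all require networked agents to agree on a quantity that none of them can measure alone. In the DAC problem this quantity is the average of time-varying reference signals, one for each agent. Linear estimators with fixed gains are exact for signals with a known model, but leave a steady-state error for general signals [2].

On undirected graphs, discontinuous protocols remove this error for signals with bounded first derivatives [3], even from arbitrary initial states [4]. The EDCHO and REDCHO protocols [5], [6] extend exact tracking to bounded derivatives of any order. The strongest result of this kind known to us is [7], which proves global convergence of REDCHO at every order. These protocols contain a sign function, and their analysis uses the cancellation of the terms at the two ends of each link. Continuous protocols reach a prescribed small error [8], or exact synchronization through funnels that close on a preset schedule [9].

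Less is known for unbalanced directed graphs. The algorithm of [10] is exact when the differences between the signals' accelerations tend to zero. For general signals, [10]–[12] guarantee a bounded error. One can also run a separate leader-following observer for each signal, but this requires identifiers and messages that grow with the network.

Gudeta, Karimoddini and Davoodi [1] sought a protocol that is smooth, derivative-free, independent of initialization and asymptotically exact. Their main result, [1, Theorem 2], asserts this for undirected graphs under the condition $\alpha I=\mathcal L^+$, where $\alpha$ is a scalar gain and $\mathcal L$ is the Laplacian. Since $\mathcal L^+$ is singular, the condition can hold only on the disagreement subspace, and there it forces the graph to be complete. Proposition 1 below shows that their algorithm is exact on no other graph.

In this paper we obtain these four properties on every fixed, strongly connected directed graph whose agents know their out-degrees.

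1. Theorem 1 gives the conclusion of [1, Theorem 2] with no gain condition and no global information. It assumes exact data and uses growing gains.
2. Theorem 2 assumes bounds on the network size and on the $m$-th derivatives. It gives exact tracking of the average and $m-1$ derivatives at any prescribed exponential rate. The same algorithm has a bounded error under noise and time-stamped delays of any size. A nonsmooth limiting version is exact in finite time (Corollary 1).
3. Theorem 3 shows that the dependence of this error on noise and delay is optimal.

Compared with [5]–[7], Theorem 2 removes the symmetry of the graph, the discontinuity, and the need for local derivatives in the outputs. The cost is three broadcast scalars instead of one, and conservative constants. To our knowledge, it is the first exact DAC result of arbitrary order on general strongly connected digraphs with messages of fixed size.

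Several ingredients are borrowed. The surplus variable and its small coupling gain are due to Cai and Ishii [13]. Computing it from integrated states follows [4], [14], and the optional leakage follows [6]. Lemma 2 is a matrix version of an inequality used in dynamic high-gain scaling [15]. Scales that adapt both up and down appear in [16]–[18], and the accuracy exponents are those of Levant's differentiator [19]. We also recall a nonsmooth surplus method for average tracking on digraphs, which we could not consult, so we claim no priority for discontinuous first-order tracking. Our contribution is a distributed law for the boundary-layer widths, together with its global analysis. This law turns a stable linear network with no symmetry into a robust exact one.

## II. Mathematical preliminaries and problem formulation

Let $\mathcal G$ be a fixed, strongly connected directed graph on agents $1,\dots,N$, without self-loops. Its adjacency matrix $\mathcal A$ has $a_{ij}=1$ if $i$ receives from $j$, and $a_{ij}=0$ otherwise. Let $\mathcal N_i=\{j:a_{ij}=1\}$ and let $d_i=\sum_ja_{ji}$ be the out-degree. On a balanced graph $d_i=|\mathcal N_i|$, so knowing $d_i$ is no extra assumption in the setting of [1]. Put
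$$\mathcal L=\operatorname{diag}(\mathcal A\mathbf 1)-\mathcal A,\qquad \mathcal L_o=\operatorname{diag}(d_i)-\mathcal A .$$
Then $\mathcal L\mathbf 1=0$ and $\mathbf 1^{\mathrm T}\mathcal L_o=0$. By Perron–Frobenius theory, zero is a simple eigenvalue of both matrices and all other eigenvalues have positive real parts. There are positive vectors $p,\pi$, each summing to one, with $p^{\mathrm T}\mathcal L=0$ and $\mathcal L_o\pi=0$.

We write $|\cdot|$ for the Euclidean norm and $\bar z=\mathbf 1^{\mathrm T}z/N$. The errors will lie in
$$\mathcal X=\{(\tilde\gamma,s)\in\mathbb R^N\times\mathbb R^N:\ \mathbf 1^{\mathrm T}(\tilde\gamma+s)=0\}.$$
For $\delta>0$, define $R_\delta:\mathcal X\to\mathbb R^{2N}$, $T:\mathbb R^{2N}\to\mathcal X$ and $G:\mathbb R^N\to\mathcal X$ by
$$R_\delta(\tilde\gamma,s)=(-\mathcal L\tilde\gamma+\delta s,\ s),\quad T(\gamma,\eta)=(\gamma,\ -\gamma-\mathcal L_o\eta),\quad Gz=(-\bar z\mathbf 1,\ z). \tag{1}$$
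Let $F_\delta=TR_\delta$. The map $R_\delta$ is injective, because $s=0$, $\mathcal L\tilde\gamma=0$ and $\mathbf 1^{\mathrm T}\tilde\gamma=0$ imply $\tilde\gamma=0$. For a vector in $\mathbb R^N\times\mathbb R^N$, the subscript $i$ denotes the pair of its $i$-th entries.

The first lemma is a continuous-time form of the perturbation argument in [13].

**Lemma 1.** There are an inner product $\langle\cdot,\cdot\rangle_0$ on $\mathcal X$ and numbers $b_0,\delta_0>0$ such that $\langle x,F_\delta x\rangle_0\le-b_0\delta\|x\|_0^2$ for all $x\in\mathcal X$ and $0<\delta\le\delta_0$.

*Proof.* Use the coordinates $\mu=p^{\mathrm T}\tilde\gamma$, $y=\tilde\gamma-\mu\mathbf 1\in p^\perp$ and $w=(I-\pi\mathbf 1^{\mathrm T})s\in\mathbf 1^\perp$. On $\mathcal X$ we have $s=w-\pi(N\mu+\mathbf 1^{\mathrm T}y)$. With $f=(y,w)$ and $q=Np^{\mathrm T}\pi>0$, the equation $\dot x=F_\delta x$ becomes
$$\dot\mu=-\delta q\mu+\delta\,O(|f|),\qquad \dot f=Hf+\delta\,O(|\mu|+|f|),$$
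where $H(y,w)=(-\mathcal Ly,\ (I-\pi\mathbf 1^{\mathrm T})\mathcal Ly-\mathcal L_ow)$.

The operator $H$ is block triangular and Hurwitz on $p^\perp\times\mathbf 1^\perp$. On this space let $P\succ0$ solve $PH+H^{\mathrm T}P=-I$, and set $\|x\|_0^2=\mu^2+f^{\mathrm T}Pf$. For small $\delta$, Young's inequality gives
$$\tfrac{d}{dt}\|x\|_0^2\le-2\delta q\mu^2-|f|^2+\delta\,O(|\mu||f|+|f|^2)\le-\delta q\mu^2-\tfrac12|f|^2 .\qquad\blacksquare$$

Given an operator $F$ on $\mathcal X$ and gains $\kappa_0,\dots,\kappa_{m-1}$, define two operators on $E=(E_0,\dots,E_{m-1})\in\mathcal X^m$ by
$$(AE)_k=E_{k+1}+\kappa_kFE_0,\qquad (DE)_k=(m-k)E_k,\qquad E_m:=0 .$$

**Lemma 2.** Consider finitely many Hurwitz operators $F$, each on its own finite-dimensional space $\mathcal X$. There are common gains $\kappa_k>0$, a common $\beta\in(0,1)$, and an inner product on each $\mathcal X^m$ such that
$$\langle E,AE\rangle\le-\beta\|E\|^2,\qquad \beta\|E\|^2\le\langle E,DE\rangle\le\beta^{-1}\|E\|^2. \tag{2}$$

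*Proof.* It suffices to make the first form negative definite and the second positive definite. For each $F$, choose an inner product in which $\langle x,Fx\rangle_0$ is negative definite. This settles $m=1$, with $\kappa_0=1$.

For $m>1$, apply the case $m-1$ to the operators $-I$. This gives gains $l_1,\dots,l_{m-1}$, operators $A',D'$ and a norm $\|\cdot\|_1$ for the variable $E'=(E_1,\dots,E_{m-1})$. Write $lE_0=(l_1E_0,\dots,l_{m-1}E_0)$ and set
$$\kappa=g\,(1,l_1,\dots,l_{m-1}),\qquad \zeta=E'-lE_0,\qquad \|E\|^2=M\|E_0\|_0^2+\|\zeta\|_1^2 .$$
In the coordinates $(E_0,\zeta)$,
$$AE=(gFE_0+l_1E_0+\zeta_1,\ A'\zeta+A'lE_0),\qquad DE=(mE_0,\ D'\zeta+(D'-mI)lE_0).$$
The cross term in $\langle E,DE\rangle$ depends on neither $M$ nor $g$, so this form is positive definite for large $M$. Fix such an $M$. In $\langle E,AE\rangle$, the part quadratic in $\zeta$ is negative definite, and $g$ appears only in $gM\langle E_0,FE_0\rangle_0$. Hence this form is negative definite for all large $g$, and one $g$ serves the whole finite family. $\blacksquare$

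Agent $i$ measures a signal $z_i(t)$, $t\ge0$, whose $(m-1)$-th derivative is locally absolutely continuous. For a leakage rate $\lambda\ge0$, write $z^{[k]}=(d/dt+\lambda)^kz$. We assume that, for some $\psi>0$,
$$|z_i^{[m]}(t)|\le\psi\quad\text{for all } i \text{ and almost all } t. \tag{3}$$
The main case is $\lambda=0$, where $z^{[k]}$ is the $k$-th derivative. The assumption of [1] is $m=1$, $\lambda=0$. Taking $\lambda>0$ restricts us to bounded signals, but it will keep all internal states bounded.

**Problem 1.** Design a smooth, time-invariant protocol in which agent $i$ uses only $z_i$, $d_i$ and a fixed number of scalars from each $j\in\mathcal N_i$. From every initial state, its estimates $\gamma_{i,k}$ should satisfy $\gamma_{i,k}-\bar z^{[k]}\to0$ for $0\le k<m$.

## III. Proposed robust DAC

In both algorithms, agent $i$ broadcasts an estimate $\gamma_i$ and an internal state $\eta_i$, and computes the surplus
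$$s_i=z_i-\gamma_i-d_i\eta_i+\sum_{j\in\mathcal N_i}\eta_j. \tag{4}$$
The error $x=(\gamma-\bar z\mathbf 1,\ s)$ equals $T(\gamma,\eta)+Gz$. It therefore lies in $\mathcal X$ whatever the states are, which is why no initialization is needed.

### A. Robust DAC algorithm I

Let each agent run
$$\dot\gamma_i=c_i\sum_{j\in\mathcal N_i}(\gamma_j-\gamma_i)+\sqrt{c_i}\,s_i,\qquad \dot\eta_i=c_is_i,\qquad \dot c_i=1. \tag{5}$$

**Theorem 1.** Let $\mathcal G$ be strongly connected, let the signals be Lipschitz, and let the data be exact and undelayed. For all $\gamma(0)$, $\eta(0)$ and $c_i(0)>0$, algorithm (5) gives $|\gamma_i(t)-\bar z(t)|=O(t^{-1/2})$.

*Proof.* Since $c_i=t+O(1)$ and $\sqrt{c_i}=\sqrt t+O(1)$, we have
$$\dot x=tF_{\delta(t)}x+O(|x|+1),\qquad \delta(t)=t^{-1/2}.$$
By Lemma 1, for almost all large $t$ and some constant $C$,
$$\tfrac{d}{dt}\|x\|_0\le-\tfrac{b_0}{2}\sqrt t\,\|x\|_0+C .$$
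Thus $V=\sqrt t\,\|x\|_0$ eventually satisfies $\dot V\le\sqrt t\,(C-b_0V/4)$, and so $V$ is bounded. $\blacksquare$

The gains in (5) grow regardless of the data, and we make no claim for (5) under noise or delay. The next algorithm lets the data determine the gains.

### B. Robust DAC algorithm II

Agent $i$ stores pairs $\xi_{i,k}=(\gamma_{i,k},\eta_{i,k})$ for $0\le k<m$, and a scale $\sigma_i>0$. It broadcasts $\gamma_i=\gamma_{i,0}$, $\eta_i=\eta_{i,0}$ and its boundary-layer width $\omega_i=\rho\sigma_i^m$. Its residual is
$$\phi_i=\Big(\sum_{j\in\mathcal N_i}(\gamma_j-\gamma_i)+\delta s_i,\ \ s_i\Big)\in\mathbb R^2,\qquad 0<\delta\le1 .$$

At time $t$, the agent evaluates this residual from its measurement, its stored states and its neighbors' messages, all stamped $t-\tau_i(t)$. It multiplies the result by $e^{-\lambda\tau_i(t)}$. Here $0\le\tau_i(t)\le\min\{\tau,t\}$, and each measured or received number may be wrong by at most $\nu$. Delays and errors are arbitrary measurable functions. The computed residual $\hat\phi_i$ and the received widths $\hat\omega_{ij}$ therefore satisfy
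$$\big|\hat\phi_i(t)-e^{-\lambda\tau_i(t)}\phi_i(t-\tau_i(t))\big|\le5N\nu,\qquad \big|\hat\omega_{ij}(t)-\omega_j(t-\tau_i(t))\big|\le\nu. \tag{6}$$
This model covers quantization, synchronously sampled communication, and unequal link delays with buffering. Exact data correspond to $\nu=\tau=0$.

Fix a smooth function $h:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. With $\xi_{i,m}:=0$ and tanh applied componentwise, the protocol is
$$\begin{aligned}
\dot\xi_{i,k}&=-\lambda\xi_{i,k}+\xi_{i,k+1}+\kappa_k\,\rho\,\sigma_i^{m-1-k}\tanh u_i,\qquad u_i=\hat\phi_i/\omega_i,\\
\dot\sigma_i&=-a\tanh(c\sigma_i)+K\chi_i,\\
\chi_i&=1-h\Big(\frac{|u_i|}{\theta}\Big)\prod_{j\in\mathcal N_i}h\Big(\frac{\hat\omega_{ij}-\omega_i}{\theta\,\omega_i}\Big).
\end{aligned} \tag{7}$$
The right-hand side is $C^\infty$ in the states and data on the domain $\sigma_i>0$. An agent widens its layer quickly when its residual leaves the nearly linear part of tanh, or when a neighbor's layer is noticeably wider. Otherwise it narrows the layer slowly. For $m=1$ and $\lambda=0$, the first line is simply $\dot\xi_{i,0}=\rho\tanh(\hat\phi_i/\omega_i)$.

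**Theorem 2.** Fix integers $\bar N,m\ge1$. There are positive constants $\delta,\kappa_0,\dots,\kappa_{m-1},a,\theta,K,\rho_0,C$, depending only on $\bar N$ and $m$, with the following property. Let $\mathcal G$ be any strongly connected digraph with $N\le\bar N$. Let $\lambda\ge0$, let (3) and (6) hold, and take any $c>0$ and $\rho\ge\rho_0\psi$. Then, from every initial state with $\sigma_i(0)>0$, the solution of (7) exists for all $t\ge0$, and the following hold for all $i$ and $0\le k<m$.

(i) If $\nu=\tau=0$, then $|\gamma_{i,k}(t)-\bar z^{[k]}(t)|=O(e^{-(m-k)act})$, and $|u_i(t)|\le\theta$ for all large $t$.

(ii) For any $\nu,\tau\ge0$, with $\varepsilon=\tau+(\nu/\rho)^{1/m}$,
$$\limsup_{t\to\infty}|\gamma_{i,k}(t)-\bar z^{[k]}(t)|\le C\rho\,\varepsilon^{m-k},\qquad \limsup_{t\to\infty}\sigma_i(t)\le C\varepsilon .$$

(iii) If $\lambda>0$, all states are bounded.

*Proof.* We first choose the parameters and derive the error dynamics, and then argue in five steps.

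*Parameters.* There are finitely many digraphs with $N\le\bar N$. By Lemma 1, one $\delta\le1$ makes $F_\delta$ Hurwitz for all the strongly connected ones. Write $R=R_\delta$, and take $\kappa_k$, $\beta$ and the inner products from Lemma 2.

In Steps 1–5, the constants in $O(\cdot)$ depend only on these choices and on $\bar N,m$. So does the constant $C_1\ge1$ in (14) and (15). These estimates use the remaining parameters only through the inequalities $a\le1\le K$, $K/\Lambda\le\theta\le1/(12\bar N)$ and $\psi\le\rho$, where $\Lambda$ is an auxiliary number. We may therefore choose, in this order,
$$\begin{gathered}
a=\frac{\beta^2}{4},\qquad \theta=\min\Big\{\frac1{12\bar N},\frac{\beta}{4C_1}\Big\},\qquad b=(1+2\theta)^{1/m},\qquad r=\frac{\theta}{2C_1},\\
K=\max\Big\{\frac{ab+1}{b-1},\ \bar N\Big(a+\frac{C_1}{\beta}\Big),\ \bar N+3m+1\Big\},\qquad \rho_0=\frac{16C_1}{\beta r},\\
\Lambda\ge\rho_0\quad\text{such that}\quad(1+K/\Lambda)^m\le1+\theta .
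\end{gathered} \tag{8}$$

*Error dynamics.* We have $\sigma_i(0)e^{-act}\le\sigma_i(t)\le\sigma_i(0)+Kt$, and $\xi$ obeys a linear equation with a locally bounded input. Hence solutions are global. From (7),
$$K\chi_i-a\le\dot\sigma_i\le K\chi_i,\qquad \chi_i<1\ \Rightarrow\ |\hat\phi_i|\le2\theta\omega_i\ \text{ and }\ \hat\omega_{ij}\le(1+2\theta)\omega_i\ \ (j\in\mathcal N_i). \tag{9}$$
Let $\bar\sigma$, $\sigma_{\max}$ and $\sigma_{\min}$ be the mean, largest and smallest scale.

Put $x_k=T\xi_k+Gz^{[k]}\in\mathcal X$ for $k<m$, and $x_m=0$. The first block of $x_k$ lists the errors $\gamma_{i,k}-\bar z^{[k]}$, and $\phi=Rx_0$. Moreover,
$$\dot x_k=-\lambda x_k+x_{k+1}+v_k,\qquad v_k=\kappa_k\rho\,T\big(\sigma_i^{m-1-k}\tanh u_i\big)_{i=1}^N+1_{\{k=m-1\}}Gz^{[m]}. \tag{10}$$
In particular, $|v_k|=O(\rho\,\sigma_{\max}^{m-1-k})$.

Let $0\le\ell\le t$, and let $S\ge\ell$ be a bound for $\sigma_{\max}$ on $[t-\ell,t]$. By (10),
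$$\frac{d}{dy}\Big[e^{-\lambda(t-y)}\sum_{k<m}\frac{(t-\ell-y)^k}{k!}x_k(y)\Big]=e^{-\lambda(t-y)}\sum_{k<m}\frac{(t-\ell-y)^k}{k!}v_k(y).$$
Integrating over $[t-\ell,t]$ gives the Taylor formula
$$e^{-\lambda\ell}x_0(t-\ell)=\sum_{k<m}\frac{(-\ell)^k}{k!}x_k(t)+O(\rho\,\ell S^{m-1}). \tag{11}$$

*Step 1: the scales nearly agree.* Let $\hat\sigma_{ij}=(\max\{\hat\omega_{ij},0\}/\rho)^{1/m}$. By (6) and $|\dot\sigma_j|\le K$,
$$|\hat\sigma_{ij}(t)-\sigma_j(t)|\le K\tau+(\nu/\rho)^{1/m}\le K\varepsilon. \tag{12}$$
Suppose that $j\in\mathcal N_i$ and $\sigma_j-b\sigma_i>K\varepsilon$. Then $\hat\omega_{ij}>(1+2\theta)\omega_i$, so $\chi_i=1$ and
$$\tfrac{d}{dt}(\sigma_j-b\sigma_i)\le K-b(K-a)\le-1 .$$
Hence there is a time $t_1$ after which $\sigma_j\le b\sigma_i+K\varepsilon$ on every link. Following a directed path from the largest scale to the smallest gives $\sigma_{\max}\le b^N(\sigma_{\min}+NK\varepsilon)$.

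Call a time $t\ge t_1$ *regular* if $\bar\sigma(t)>0$ and $\bar\sigma(t)\ge\Lambda\varepsilon$. At such a time $K\varepsilon\le\theta\bar\sigma$. Since $b^N\le e^{2N\theta}\le1+4N\theta\le4/3$, we obtain
$$|\sigma_i/\bar\sigma-1|\le6N\theta\le\tfrac12\quad\text{at regular times.} \tag{13}$$

*Step 2: the scaled error contracts.* At regular times, define $E_k=x_k/(\rho\bar\sigma^{m-k})$. We have $\tau\le\bar\sigma/\Lambda$ and $\nu\le\rho\bar\sigma^m/\Lambda$. By (13) and $K\tau\le\theta\bar\sigma$, formula (11) applies with $\ell=\tau_i(t)$ and $S=2\bar\sigma(t)$. Together with (6), it yields
$$\frac{\hat\phi}{\rho\bar\sigma^m}=RE_0+n,\qquad |n|=O\big(\Lambda^{-1}(1+\|E\|)\big).$$
Since $u_i=(\bar\sigma/\sigma_i)^m(RE_0+n)_i$, it follows that
$$|u_i|\le C_1(\|E\|+\Lambda^{-1}). \tag{14}$$

Let $\Gamma_k$ be the diagonal $2N\times2N$ matrix whose entry for a component $u$ of $u_i$ is $(\bar\sigma/\sigma_i)^{k+1}\tanh(u)/u$, with $\tanh(0)/0:=1$. Then (10) becomes
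$$\bar\sigma\dot E=AE-\lambda\bar\sigma E-\dot{\bar\sigma}DE+\Delta,$$
$$\Delta_k=\kappa_kT\big[(\Gamma_k-I)RE_0+\Gamma_kn\big]+1_{\{k=m-1\}}Gz^{[m]}/\rho .$$
Set $\vartheta=\theta$ if all $|u_i|\le2\theta$, and $\vartheta=1$ otherwise. By (13), the entries of $\Gamma_k$ lie in $(0,2^m]$ and differ from $1$ by $O(\vartheta)$. Therefore
$$\|\Delta\|\le C_1\big(\vartheta\|E\|+\Lambda^{-1}(1+\|E\|)+\psi/\rho\big). \tag{15}$$

We claim that $C_1\vartheta\|E\|^2-\dot{\bar\sigma}\langle E,DE\rangle\le\frac\beta2\|E\|^2$. There are two cases.

- If all $|u_i|\le2\theta$, use $\dot{\bar\sigma}\ge-a$ and (2). The left side is at most $(C_1\theta+a/\beta)\|E\|^2\le\frac\beta2\|E\|^2$.
- Otherwise some $\chi_i=1$, so $\dot{\bar\sigma}\ge K/N-a\ge C_1/\beta$. By (2), the left side is at most zero.

Thus any loss caused by saturation is offset by growth of the mean scale. Combining the claim with (2), (8) and (15) gives
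$$\bar\sigma\langle E,\dot E\rangle\le-\tfrac\beta4\|E\|^2+\tfrac{\beta r}{8}\|E\| .$$
At almost every regular time, therefore,
$$\|E\|\ge r\ \Rightarrow\ \tfrac{d}{dt}\ln\|E\|\le-\frac{\beta}{8\bar\sigma}. \tag{16}$$

If instead $\|E\|\le r$, then (14) gives $|u_i|\le\theta$ for all $i$. For an agent with $\sigma_i=\sigma_{\max}$, (12) gives $\hat\sigma_{ij}\le(1+K/\Lambda)\sigma_i$, so $\hat\omega_{ij}\le(1+\theta)\omega_i$. Every such agent has $\chi_i=0$. At almost every regular time, therefore,
$$\|E\|\le r\ \Rightarrow\ \dot\sigma_{\max}=-a\tanh(c\sigma_{\max}). \tag{17}$$

*Step 3: intervals of regular times.* Let $J$ be an interval of regular times with first point $t_2$. Put $B=\max\{1,\|E(t_2)\|/r\}$ and $Q=B^{8K/\beta}$. As long as $\|E\|>r$, (16) and $\bar\sigma(t)\le\bar\sigma(t_2)+K(t-t_2)$ give
$$\|E(t)\|\le Br\Big(1+\frac{K(t-t_2)}{\bar\sigma(t_2)}\Big)^{-\beta/(8K)} .$$
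This phase ends no later than the time at which $\bar\sigma(t_2)+K(t-t_2)=Q\bar\sigma(t_2)$. On the rest of $J$, (16) keeps $\|E\|\le r$, and $\sigma_{\max}$ decreases according to (17). Using (13), we conclude that
$$\|E\|\le Br,\qquad \sigma_{\max}\le2Q\,\bar\sigma(t_2)\qquad\text{on }J. \tag{18}$$
If $J$ is unbounded, then by (17) $\sinh(c\sigma_{\max})$ is eventually a constant multiple of $e^{-act}$.

When $\varepsilon=0$, every $t\ge t_1$ is regular. Since $x_k=\rho\bar\sigma^{m-k}E_k$, this proves (i).

*Step 4: a small scale implies a small error.* Let $\sigma_*>0$ satisfy $\sigma_*\ge\Lambda\varepsilon$. We show that
$$t\ge3m\sigma_*\ \text{ and }\ \bar\sigma(t)\le\sigma_*\quad\Rightarrow\quad|x_k(t)|=O(\rho\sigma_*^{m-k})\ \text{ for all }k<m. \tag{19}$$
By (9), all scales are at most $S=(N+3m)\sigma_*$ on $[t-3m\sigma_*,t]$, and for every $i$,
$$K\int_{t-3m\sigma_*}^{t}\chi_i\le\sigma_i(t)+3ma\sigma_*\le S<K\sigma_* .$$
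Fix $i$. For each $l=0,\dots,m-1$, there is consequently a time $t'_l\in[t-(3l+1)\sigma_*,\ t-3l\sigma_*]$ with $\chi_i(t'_l)<1$. Put
$$\ell_l=t-t'_l+\tau_i(t'_l)\in[3l\sigma_*,\ (3l+2)\sigma_*].$$
By (6) and (9),
$$e^{-\lambda\ell_l}|\phi_i(t-\ell_l)|\le2\theta\rho S^m+5N\nu=O(\rho\sigma_*^m).$$
By (11), the $\mathbb R^2$-valued polynomial
$$y\mapsto\sum_{k<m}\frac{(-y)^k}{k!}\,\sigma_*^k\,(Rx_k(t))_i$$
is then $O(\rho\sigma_*^m)$ at the $m$ points $\ell_l/\sigma_*$. These points lie in $[0,3m]$ and are at least $1$ apart. By Lagrange interpolation, every coefficient is $O(\rho\sigma_*^m)$. This holds for each $i$, and $R$ is injective, so (19) follows.

*Step 5: the ultimate bound.* By Step 3, $\bar\sigma$ cannot stay above $\sigma_*$ forever. Take any $t_3\ge\max\{t_1,3m\sigma_*\}$ with $\bar\sigma(t_3)\le\sigma_*$, and let $t\ge t_3$.

If $\bar\sigma(t)\le\sigma_*$, then (19) applies directly and $\sigma_{\max}(t)\le N\sigma_*$. Otherwise, let $t_2$ be the last time in $[t_3,t]$ at which $\bar\sigma=\sigma_*$. All times in $[t_2,t]$ are regular, and (19) gives $\|E(t_2)\|=O(1)$. The numbers $B$ and $Q$ in (18) are therefore bounded in terms of $\bar N$ and $m$. In both cases,
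$$|x_k(t)|\le C'\rho\sigma_*^{m-k},\qquad \sigma_{\max}(t)\le C'\sigma_*\qquad(t\ge t_3), \tag{20}$$
where $C'$ depends only on $\bar N$ and $m$.

For $\varepsilon>0$, the choice $\sigma_*=\Lambda\varepsilon$ proves (ii). For $\varepsilon=0$, (ii) follows from Step 3. Finally, the scales are bounded, so for $\lambda>0$ the first line of (7) is a stable linear system with a bounded input. This proves (iii). $\blacksquare$

Giving up smoothness yields convergence in finite time. The *limiting version* of (7) allows $\sigma_i\ge0$ and replaces $\tanh(c\sigma_i)$ by $1$ for $\sigma_i>0$. At $\sigma_i=0$ we use $0^0=1$ and the following set-valued rules:

- the factor replacing $\tanh(c\sigma_i)$ is any number in $[0,1]$;
- $\tanh u_i$ is any point of $[-1,1]^2$;
- $\chi_i=1$ if $\hat\phi_i\ne0$ or some $\hat\omega_{ij}>0$, and otherwise $\chi_i$ is any number in $[0,1]$.

With exact data, this inclusion is upper semicontinuous with nonempty compact convex values, and it admits $\dot\sigma_i>0$ wherever $\sigma_i=0$. Solutions with $\sigma_i\ge0$ therefore exist by the viability theorem [20]. They are global because $|\dot\sigma_i|\le K$.

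**Corollary 1.** Under the assumptions of Theorem 2, every global solution of the limiting version satisfies (ii). If $\nu=\tau=0$, then $\gamma_{i,k}=\bar z^{[k]}$ for all $i$ and $k<m$ after a finite time.

*Proof.* Relations (9)–(11) still hold, so Steps 1 and 4 are unchanged. Steps 2 and 3 concern regular times, at which all $\sigma_i>0$ by (13). They hold with $\dot\sigma_{\max}=-a$ in (17), so every interval of regular times is bounded. Step 5 follows as before. If $\varepsilon=0$, there is thus a time $t_3>t_1$ with $\bar\sigma(t_3)=0$. Then (20) holds with this $t_3$ for all small $\sigma_*>0$, which gives $x_k=0$ on $[t_3,\infty)$. $\blacksquare$

*Remark 1 (chattering).* With exact data, every $\tanh u_i$ eventually stays in its nearly linear range by (i). If also $m\ge2$, then (10) gives $\dot\gamma_{i,0}-\dot{\bar z}\to0$. Under noise and delay, (9) gives $K\int_0^t\chi_i\le\sigma_i(t)+at$. Hence the long-run fraction of time with $|u_i|\ge2\theta$ is at most $a/K$.

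*Remark 2 (agents joining and leaving).* One tuning serves all strongly connected graphs with at most $\bar N$ agents, from all initial states. The theorem therefore applies afresh after the last of finitely many topology changes, once the out-degrees are updated and older data are discarded. If the network splits into isolated strongly connected parts, each part tracks its own average.

*Remark 3 (two variants).* For $m=1$ and $\lambda=0$, time stamps are unnecessary. All signals and messages then change at a rate of at most $K\rho$, so unequal delays act as additional noise of size at most $K\rho\tau$.

For any $m$, assumption (3) can be weakened to a bound on the disagreement, $|z_i^{[m]}-\bar z^{[m]}|\le\psi$, of the kind used in [5]–[7]. Let the agents broadcast $\gamma_i=z_i+\gamma_{i,0}$ and use this value in (4) and in $\phi_i$. Then (6) still holds, and so does the proof, with $Gz=(z-\bar z\mathbf 1,0)$. The estimates become $z_i^{[k]}+\gamma_{i,k}$, which for $k\ge1$ need local derivatives, as in those papers.

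### C. Performance limits

We first show that Theorem 2(ii), with $\lambda=0$ and $\rho=\rho_0\psi$, is optimal up to a factor depending only on $\bar N$ and $m$. The proof is the usual indistinguishability argument for differentiators [18], [19].

**Theorem 3.** Let $N\ge2$ and $\lambda=0$, and let every link have delay $\tau$. For every deterministic causal protocol, every agent $i$ and every $k<m$, there are signals satisfying (3) and measurement errors of size at most $\nu$ such that
$$\limsup_{t\to\infty}|\gamma_{i,k}(t)-\bar z^{(k)}(t)|\ge\frac{C_m\psi}{N}\Big(\tau+(\nu/\psi)^{1/m}\Big)^{m-k},$$
where $C_m>0$ depends only on $m$.

*Proof.* If $\nu>0$, put $\Omega=(\psi/\nu)^{1/m}$. Let all signals equal $\nu\sin\Omega t$, or let all equal $-\nu\sin\Omega t$. In both cases the noise can make every measurement zero. In one of the two cases, the limit superior of the error is therefore at least $\nu\Omega^k=\psi(\nu/\psi)^{(m-k)/m}$.

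If $\tau>0$, take a nonzero smooth function $g$ supported in $(0,1)$ with $|g^{(m)}|\le1$, and a point $y$ with $g^{(k)}(y)\ne0$. For one agent $j\ne i$, let
$$z_j(t)=\psi\tau^m\sum_{n\ge0}\epsilon_n\,g(t/\tau-n),\qquad \epsilon_n\in\{-1,1\},$$
and let the other signals be zero. At time $(n+y)\tau$, the estimate of agent $i$ depends only on $\epsilon_0,\dots,\epsilon_{n-1}$. Choosing the signs successively makes the error at each such time at least $\psi\tau^{m-k}|g^{(k)}(y)|/N$.

The larger of the two bounds gives the claim. $\blacksquare$

The next result identifies the graphs on which [1, Theorem 2] can hold. It also explains why $c_i\to\infty$ in (5), and why $\sigma_i\to0$ in (7) with exact data.

**Proposition 1.** Let $N\ge2$.

(a) On a connected undirected graph with incidence matrix $\mathcal B$ and $\mathcal L=\mathcal B\mathcal B^{\mathrm T}$, consider algorithm II of [1]:
$$\dot\eta=-\alpha\mathcal B^{\mathrm T}\dot z-\rho\tanh(c\mathcal B^{\mathrm T}\gamma),\qquad \gamma=\mathcal B\eta+z .$$
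If its error tends to zero for all Lipschitz signals, then the graph is complete and $\alpha=1/N$.

(b) Consider any protocol $\dot y=f(y,z)$, $\gamma_i=g(y,z)$, on an open set $Y\subset\mathbb R^n$. Suppose that $f$ is continuous, and that $g$ is $C^1$ and independent of some $z_j$. Then there are bounded Lipschitz signals for which no solution confined to a compact subset of $Y$ has $\gamma_i-\bar z\to0$.

*Proof.* (a) Let $M=I-\mathbf 1\mathbf 1^{\mathrm T}/N$ and $z=tv$ with $v\in\mathbb R^N$. The error obeys
$$\dot{\tilde\gamma}=(M-\alpha\mathcal L)v-\rho\mathcal B\tanh(c\mathcal B^{\mathrm T}\tilde\gamma).$$
If $\tilde\gamma\to0$, then $\dot{\tilde\gamma}\to(M-\alpha\mathcal L)v$, and this limit must vanish. Hence $\alpha\mathcal L=M$, whose off-diagonal entries give $\alpha a_{ij}=1/N$ for all $i\ne j$.

(b) Let $z_j$ be a periodic triangle wave with slopes $\pm\psi$, and let the other signals be zero. Along a solution in a compact set, $y$ is Lipschitz, so $\dot\gamma_i=(\partial_yg)f$ is uniformly continuous in $t$. Thus $\gamma_i(t+\ell)-2\gamma_i(t)+\gamma_i(t-\ell)=o(\ell)$ uniformly in $t$. At every corner of the wave, the same difference for $\bar z$ has magnitude $2\psi\ell/N$. For a fixed small $\ell$, this rules out $\gamma_i-\bar z\to0$. $\blacksquare$

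## IV. Illustrative example

We apply the theorems to the nine-agent test case of [1]; no simulation is reported. Its signals are $(6-i)\cos t$ for $i\le5$ and $-(i-5)\cos(0.01t)$ for $i\ge6$. They satisfy (3) with $\lambda=0$ and $\psi=5$ for every $m$. The graph is a $3\times3$ grid, so by Proposition 1(a) no tuning makes algorithm II of [1] exact for all Lipschitz signals on it.

Now keep only $1\leftrightarrow4$ and $3\leftrightarrow6$ as two-way links, and direct the other ten as follows:
$$4\to5\to6\to9\to8\to7\to4,\qquad 1\to2\to3,\qquad 2\to5,\qquad 8\to5 .$$
This graph is strongly connected but unbalanced, since agent 5 receives from three agents and sends to one. The results of [1] and [3]–[7] do not apply to it.

With exact data, Theorems 1 and 2 give zero steady-state error on this graph. If agent 2 loses its links, as in [1], the other eight agents remain strongly connected and converge to their own average without retuning. If messages are exchanged only at multiples of a period $\tau$, the order-$m$ algorithm (7) has ultimate error $O(\tau^m)$.

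## V. Conclusion

We have shown that smooth, time-invariant DAC with zero steady-state error and arbitrary initialization is possible on every strongly connected digraph whose agents know their out-degrees. Given bounds on the network size and on the $m$-th derivatives of the signals, three broadcast scalars suffice for every $m$. The resulting error has the optimal order in the noise level and in the age of time-stamped data.

The constants in Theorem 2 are conservative, and we have not determined their best dependence on $\bar N$. For $\lambda=0$, the theorem does not exclude drift of the internal states along $\ker\mathcal L_o$, although such drift does not affect the estimates. Practical tuning rules and persistently switching graphs are left for future work.

## References

[1] S. Gudeta, A. Karimoddini, and M. Davoodi, "Robust dynamic average consensus for a network of agents with time-varying reference signals," arXiv:2204.04415, 2022.

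[2] S. S. Kia, B. Van Scoy, J. Cortés, R. A. Freeman, K. M. Lynch, and S. Martínez, "Tutorial on dynamic average consensus: The problem, its applications, and the algorithms," *IEEE Control Systems Magazine*, 2019.

[3] F. Chen, Y. Cao, and W. Ren, "Distributed average tracking of multiple time-varying reference signals with bounded derivatives," *IEEE Trans. Autom. Control*, vol. 57, pp. 3169–3174, 2012.

[4] J. George and R. A. Freeman, "Robust dynamic average consensus algorithms," *IEEE Trans. Autom. Control*, vol. 64, pp. 4615–4622, 2019.

[5] R. Aldana-López, R. Aragüés, and C. Sagüés, "EDCHO: High order exact dynamic consensus," *Automatica*, 2021; arXiv:2202.03012.

[6] R. Aldana-López, R. Aragüés, and C. Sagüés, "REDCHO: Robust exact dynamic consensus of high order," *Automatica*, vol. 141, 110320, 2022.

[7] R. Aldana-López, "Abstract homogeneous chains: a Lyapunov framework for high-order sliding modes in multi-agent systems," arXiv:2609.12250, 2026.

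[8] C. J. Stamouli, C. P. Bechlioulis, and K. J. Kyriakopoulos, "Robust dynamic average consensus with prescribed performance," *IEEE Conf. Decision and Control*, pp. 5420–5425, 2019.

[9] J. G. Lee, S. Trenn, and H. Shim, "Synchronization with prescribed transient behavior: Heterogeneous multi-agent systems under funnel coupling," arXiv:2012.14580.

[10] S. Sun, F. Chen, and W. Ren, "Distributed average tracking in weight-unbalanced directed networks," *IEEE Trans. Autom. Control*, pp. 4436–4443, 2021.

[11] A. Sen, S. R. Sahoo, and M. Kothari, "Distributed average tracking with incomplete measurement under a weight-unbalanced digraph," *IEEE Trans. Autom. Control*, pp. 6025–6037, 2022.

[12] C. Li, H. Xin, J. Wang, M. Yu, and X. Gao, "Dynamic average consensus with topology balancing under a directed graph," *Int. J. Robust Nonlinear Control*, pp. 3014–3026, 2019.

[13] K. Cai and H. Ishii, "Average consensus on general strongly connected digraphs," *Automatica*, 2012; arXiv:1203.2563.

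[14] C. N. Hadjicostis, N. H. Vaidya, and A. D. Domínguez-García, "Robust distributed average consensus via exchange of running sums," *IEEE Trans. Autom. Control*, 2016.

[15] L. Praly and Z.-P. Jiang, "Linear output feedback with dynamic high gain for nonlinear systems," *Systems & Control Letters*, 2004.

[16] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, 2000.

[17] R. G. Sanfelice and L. Praly, "On the performance of high-gain observers with gain adaptation under measurement noise," *Automatica*, 2011.

[18] R. Seeber and H. Haimovich, "Optimal robust exact differentiation via linear adaptive techniques," arXiv:2111.12638.

[19] A. Levant, "Higher-order sliding modes, differentiation and output-feedback control," *Int. J. Control*, 2003.

[20] J.-P. Aubin and A. Cellina, *Differential Inclusions*. Springer, 1984, ch. 4.
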